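# Minimizing a Strong Map Sequence Online with O(n² log n) Submodular Function Minimizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_1,\dots,f_k$ be a strong map sequence of submodular functions on $n$ elements, each of which must be minimized before the next is revealed. Known algorithms for this problem spend of order $n^2$ evaluations or more per function. We give a deterministic reduction that spends at most $4n+1$ evaluations per function and makes $\mathrm O(n^2\log n)$ calls to a submodular minimization routine in total, however large $k$ is. With the Ene–Nguyen algorithm as the routine, in exact real arithmetic, the number of evaluations is $\mathrm O(n^4\log^2n+kn)$. This bound includes a compact representation of all minimizers of every function, for which Nagano's algorithm needs $\mathrm O(n^5+kn^3)$ evaluations. The term $kn$ is optimal for online algorithms that never err. We also treat bounded integer-valued functions and sequences that arrive out of order.

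## 1 Introduction

Submodular function minimization (SFM) includes the minimum cut problem and the membership problem for polymatroids. Often the function is not fixed: demands or prices rise, and a minimizer is needed after each change. If all marginal values move in one direction, the functions $f_1,\dots,f_k$ form a strong map sequence, and their maximal minimizers are nested [17]. Minimizing all of them is called parametric SFM. We study its online form, in which $f_{t+1}$ becomes available only after the answer for $f_t$ has been given. Throughout, $n\ge2$ is the size of the ground set and EO is the time for one evaluation.

Strongly polynomial algorithms for a single function go back to Grötschel, Lovász and Schrijver [8], and combinatorial ones to Iwata, Fleischer and Fujishige [10] and Schrijver [16]. Orlin [15] reached $\mathrm O(n^5\mathrm{EO}+n^6)$ time. Cutting plane methods reduced the number of evaluations to $\mathrm O(n^3\log^2n)$ in the work of Lee, Sidford and Wong [13], and recently to $\mathrm O(n^2\log n)$ in that of Ene and Nguyen [2].

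Parametric algorithms that carry their state from one instance to the next were given by Gallo, Grigoriadis and Tarjan [6] for flows and by Iwata, Murota and Shigeno [11] for submodular intersection. For parametric SFM, Fleischer and Iwata [3] obtained $\mathrm O((n^7+kn^2)\mathrm{EO}+n^8)$ time. Nagano [14] obtained
$$\mathrm O\big(n^5\mathrm{EO}+n^6+k(n^2\mathrm{EO}+n^3)\big),$$
or $\mathrm O((n^5+kn^3)\mathrm{EO}+n^6)$ when all minimizers are wanted. Both algorithms work online. So does running [2] afresh on each function, which takes $\mathrm O(kn^2\log n)$ evaluations. To our knowledge these are the best online bounds, and all of them pay at least $n^2$ evaluations per function. If the whole sequence is available in advance, one can instead bisect on $t$ (compare [12, Appendix B]). Line search algorithms [7, 9] likewise choose the parameter values themselves. An online algorithm has no such choice.

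We show that only $\mathrm O(n^2\log n)$ functions of the sequence need to be minimized by an SFM routine. For every other function, $4n+1$ evaluations prove that the previous answer is still optimal (Theorem 8). With the randomized algorithm of [2], which assumes exact real arithmetic, the running time is
$$\mathrm O\big(n^4\log^2n\cdot\mathrm{EO}+n^5\log^{\mathrm O(1)}n+k(n\,\mathrm{EO}+n^2)\big).\tag{1}$$
A deterministic version has $n^{\omega+3}$ in place of $n^5$, where $\omega$ is the exponent of matrix multiplication. The same bounds cover all minimizers of every function. Thus every term in Nagano's first bound is reduced. We also prove that an online algorithm that never errs needs $kn$ evaluations, so our evaluation count is optimal up to a constant factor once $k\ge n^3\log^2n$.

The gain over repeated use of [2] begins when $k$ exceeds $n^2\log n$. For shorter sequences we only match that method in finding one minimizer per function. For integer values bounded by a known $M$, a variant uses $\mathrm O(n\log(nM))$ calls and $\mathrm O(\log(nM))$ evaluations per function, so the gain begins at $k$ of order $n\log(nM)$. Unlike [14], we do not return dual optimal bases, and (1) relies on a subroutine that is not combinatorial.

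Several ingredients come from earlier work. We keep implications between elements as in [10], and we bound the marginal value of an element against the elements that do not imply it, as in [1, 2, 13]. Subtracting a multiple of a cardinality function is the device behind the lexicographically optimal base [4]. Our count of scales is a relative of the bound of Goemans, Gupta and Jaillet [7] on geometric sequences of submodular values. The new part is an optimality test of linear size, together with a way of repairing it under which it fails only $\mathrm O(n^2\log n)$ times.

Section 2 collects facts on strong maps. Section 3 presents the algorithm, and Section 4 gives the lower bound and the integer case. One counting lemma is proved in the appendix.

## 2 Preliminaries

**Strong map sequences.** Let $|V|=n$. A function $f:2^V\to\mathbb R$ is submodular if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq V$. For submodular $f$ and $f'$, we write $f\to f'$ if $f'(T)-f'(S)\le f(T)-f(S)$ whenever $S\subseteq T$. Except in §3.4, the input satisfies $f_1\to\cdots\to f_k$. The two definitions together give
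$$f_t(A\cup B)-f_t(B)\le f_s(A)-f_s(A\cap B)\qquad(s\le t,\ \ A,B\subseteq V).\tag{2}$$

**Lemma 1** (Topkis [17]) *If $s\le t$, $A$ minimizes $f_s$ and $B$ minimizes $f_t$, then $A\cap B$ minimizes $f_s$ and $A\cup B$ minimizes $f_t$.*

PROOF: The left side of (2) is nonnegative and the right side is nonpositive, so both vanish. □

Hence $f_t$ has a smallest minimizer $X_t^{\min}$ and a largest minimizer $X_t^{\max}$, and both grow with $t$.

**The cost of forcing a set.** Define
$$r_t(S)=\min_{S'\supseteq S}f_t(S')-\min f_t .$$
This function is monotone and $r_t(\varnothing)=0$. We write $r_t(v)$ for $r_t(\{v\})$. Note that $r_t(v)=0$ exactly when $v\in X_t^{\max}$.

**Lemma 2** *Inequality (2) holds with $r_s,r_t$ in place of $f_s,f_t$. In particular, $r_t(A\cup B)\le r_t(A)+r_t(B)$, and $r_t(A)$ is nonincreasing in $t$.*

PROOF: Let $A'\supseteq A$ attain $r_s(A)$ and let $B'\supseteq B$ attain $r_t(B)$. By (2), $f_t(A'\cup B')+f_s(A'\cap B')\le f_s(A')+f_t(B')$. Subtracting $\min f_s+\min f_t$ gives the first assertion. The other two follow by taking $s=t$ and $B=\varnothing$, respectively. □

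We say that $u$ *spans* $v$ at time $t$ if $r_t(\{u,v\})=r_t(u)$.

**Lemma 3** *If $u$ spans $v$ at time $s$, then $r_t(S\cup\{v\})=r_t(S)$ for all $t\ge s$ and all $S\ni u$. Consequently spanning is transitive and persists in time.*

PROOF: For $v\notin S$, apply Lemma 2 with $A=\{u,v\}$ and $B=S$. □

**Calls.** A *call* finds some minimizer of $f_t(S)-\sum_{v\in S}z(v)$ subject to $A\subseteq S\subseteq B$, for given $z$, $A$ and $B$, together with its value. This is an SFM instance on at most $n$ elements. Evaluations made inside calls are counted separately until a routine is specified. We will use the following one.

**Theorem 4** (Ene and Nguyen [2, Theorem 1 and §9]) *In exact real arithmetic, a minimizer of a submodular function on $n$ elements can be found with high probability using $\mathrm O(n^2\log n)$ evaluations and $n^3\log^{\mathrm O(1)}n$ further time. It can be found deterministically using $\mathrm O(n^2\log n)$ evaluations and $n^{\omega+1}\log^{\mathrm O(1)}n$ further time.*

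## 3 Online parametric minimization

The algorithm **Online-SFM** processes $f_t$ in *round* $t$. It first runs a test. If the test succeeds, the round is *quiet* and the previous answer is repeated. Otherwise the round is *active*: the algorithm minimizes $f_t$ by a call and makes one repair to its data.

The test deals with an element in one of two ways. If the element has almost nonnegative marginal values at its own scale, it cannot help much in forming a better set, and two evaluations verify this. The remaining elements are watched by means of stored inequalities, which the strong map property keeps valid. We describe the data in §3.1 and the test in §3.2. Put $K=8n$.

### 3.1 Closed sets, thresholds and records

**The contracted function.** The algorithm keeps its latest answer $X$, initially empty. In round $t$ we write
$$E=V\setminus X,\qquad g(S)=f_t(X\cup S)-f_t(X)\quad(S\subseteq E).$$
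If $X$ minimizes $f_t$, then adding $X$ to a set does not increase $f_t$. In that case
$$r_t(S)=\min\{g(S'):S\cap E\subseteq S'\subseteq E\}\qquad(S\subseteq V).\tag{3}$$

**Closed sets.** For each $u\in E$ we keep a set $R(u)\subseteq E$ of elements known to be spanned by $u$. It contains $u$, and $v\in R(u)$ implies $R(v)\subseteq R(u)$. Put $R(S)=\bigcup_{u\in S}R(u)$ and call $S$ *closed* if $R(S)=S$. Unions and intersections of closed sets are closed. The *class* of $w$ is $[w]=\{v\in E:R(v)=R(w)\}$.

**Thresholds.** We keep a growing set $\Sigma$ of positive numbers, any two of which differ by a factor of at least 2. The operation **Near**$(\alpha)$ returns a member of $\Sigma$ in the open interval $(\alpha/2,2\alpha)$, inserting $\alpha$ first if there is none. This preserves the spacing. For $\sigma\in\Sigma$, the interval $(\sigma/4,\sigma)$ can hold only one member. Therefore no member of $\Sigma$, present or future, lies strictly between **Near**$(\sigma/2)$ and $\sigma$.

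**Watched elements and records.** We keep a set $H\subseteq E$ of *watched* elements. To *release* an element is to remove it from $H$. A *watch* is the period from the entry of an element into $H$ until its release. Each $h\in H$ has a number $\tau(h)$, fixed during the watch, and a current threshold $\sigma(h)\in\Sigma$. Put $H_\sigma=\{h\in H:\sigma(h)=\sigma\}$.

Each $\sigma\in\Sigma$ has a set $W_\sigma\subseteq V$, initially empty, of all elements ever placed at $\sigma$. It may also have a *record*, consisting of a set $T_\sigma$ and a number $a_\sigma$. The operation **Place**$(Y,\sigma)$ sets $\sigma(h):=\sigma$ for $h\in Y$, adds $Y$ to $W_\sigma$, and erases the record of $\sigma$. It counts as $|Y|$ *placements*.

### 3.2 The test

In the current round, define
$$m(u)=g(R(u)),\qquad L(\alpha)=\{u\in E:m(u)\le\alpha\},$$
$$U_w=\{u\in L(K^4m(w)):w\notin R(u)\}.$$
The test consists of four conditions.

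**T1.** $m(w)>0$ for every $w\in E$.

**T2.** For every $w\in E$, we have $m(w)\le g\big(R(w)\cup L(m(w)/K)\big)$, and $m(w)\le m(u)$ for all $u$ with $w\in R(u)$.

**T3.** $g(U_w\cup[w])-g(U_w)\ge-m(w)/K^4$ for every $w\in E\setminus H$.

**T4.** Every $\sigma$ with $H_\sigma\ne\varnothing$ has a record, and both $g(T_\sigma)$ and $g(T_\sigma\cup L(\sigma/K))$ are at least $a_\sigma-\sigma/2$.

When T2 holds, all sets $L(\alpha)$ and $U_w$ are closed.

Besides $f_t(X)$, conditions T1 and T2 together need $2|E|$ evaluations, T3 needs $2|E\setminus H|$, and T4 needs at most $2|H|$. The test therefore takes at most $4|E|+1$ evaluations and $\mathrm O(n^2)$ other operations.

### 3.3 The algorithm Online-SFM

Each active round performs exactly one of the five named steps below.

**Algorithm Online-SFM**

*Initialization:* $X:=\varnothing$; $R(u):=\{u\}$ for all $u\in V$; $H:=\varnothing$; $\Sigma:=\varnothing$.

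*Round $t$:*

1. Check T1, T2, T3, T4 in this order, stopping at the first failure. If all hold, go to 5.

2. Let $Z$ minimize $g$. If $g(Z)=0$ and T1 failed at $w$, replace $Z$ by $R(w)$.
   - **Absorb.** If $g(Z)<0$ or T1 failed, set $X:=X\cup Z$, delete $Z$ from every $R(u)$, release all watched elements, and go to 5.

3. If T2 or T3 failed at $w$, let $Z$ minimize $g$ over the supersets of $R(w)$, do one of the following, and go to 5.
   - **Link.** If $g(Z)<m(w)$, compute $R(Z)$ and add it to every $R(u)$ that contains $w$. Release each watched $u$ whose set $R(u)$ has grown.
   - **Watch.** Otherwise add $w$ to $H$, set $\tau(w):=m(w)$, and perform **Place**$(\{w\},\textbf{Near}(2K\tau(w)))$.

4. Now T4 failed at some $\sigma$. Let $Z$ minimize $g(S)-\sigma|S\cap H_\sigma|$ over $S\subseteq E$, and put $Y:=Z\cap H_\sigma$.
   - **Lower.** If $g(Z)<\sigma|Y|$, perform **Place**$(Y,\textbf{Near}(\sigma/2))$. Then release each $h\in Y$ with $\sigma(h)\le\tau(h)/K^2$. We say that its watch *expires*.
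   - **Record.** Otherwise let $T_\sigma$ minimize $g$ over the supersets of $R(W_\sigma\cap E)$, and set $a_\sigma:=g(T_\sigma)$.

5. Return $X$.

A failure of T2 at $w$ exhibits a superset of $R(w)$ of value less than $m(w)$. So **Watch** is performed only when T1 and T2 hold and T3 fails at an unwatched element.

We first establish the invariants, and then show that the test is sound.

**Proposition 5** *The following hold at the start of every round $t$.*

(5.a) *$X\subseteq X_t^{\max}$. If the round is active, it returns a minimizer of $f_t$. In particular, (3) holds in every active round that does not perform* **Absorb**.

(5.b) *We have $u\in R(u)$. If $v\in R(u)$, then $R(v)\subseteq R(u)$ and $u$ spans $v$ at time $t$. Hence $r_t(R(S))=r_t(S)$ for $S\subseteq E$.*

(5.c) *If the current watch of $h$ began in round $s$, then $\tau(h)=r_s(h)>0$ and $m(h)\le\tau(h)<K^2\sigma(h)$.*

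(5.d) *If $\sigma$ has a record, $h\in H$ and $\sigma(h)\le\sigma$, then $R(h)\subseteq T_\sigma$ or $m(h)<\sigma/K$.*

(5.e) *If $\sigma$ has a record and $h\in H_\sigma$, then $R(h)\subseteq T_\sigma\subseteq E$, and*
$$g(T_\sigma)-g(A)\le a_\sigma-\sigma\qquad\text{whenever }h\in A\subseteq T_\sigma.\tag{4}$$

PROOF: We use induction on the rounds.

For (5.a), the inclusion $X\subseteq X_t^{\max}$ shows that $X\cup Z$ minimizes $f_t$ whenever $Z$ minimizes $g$. If $\min g=0$ and T1 fails at $w$, then $R(w)$ minimizes $g$. Thus **Absorb** produces a minimizer. In the other active rounds $\min g=0$, so $X$ itself is one. Lemma 1 carries the inclusion to round $t+1$.

For (5.b), Lemma 3 leaves only **Link** to check. There $g(Z)=r_t(R(w))=r_t(w)$, so $w$ spans every element of $Z$. By transitivity, every $u$ with $w\in R(u)$ spans every element of $R(Z)$. An enlarged set $R(u)\cup R(Z)$ is closed in the old sense and contains $R(Z)$, so it is closed in the new sense. A set $R(u)$ that avoids $w$ has no member $v$ with $w\in R(v)$, so it also stays closed.

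For (5.c), **Watch** sets $\tau(h)=m(h)=r_s(R(h))=r_s(h)$, which is positive by T1. Neither $X$ nor $R(h)$ changes during a watch, so $m(h)$ cannot increase. The first threshold exceeds $K\tau(h)$, and $h$ is released as soon as $\sigma(h)\le\tau(h)/K^2$.

For (5.d), suppose the first threshold of the current watch of $h$ is less than $\sigma$. Then $Km(h)\le K\tau(h)<\sigma$. Otherwise $h$ was placed at $\sigma$ during this watch, because **Lower** skips no member of $\Sigma$. That placement erased the record. The present record was therefore written later in the same watch, with the present $X$ and $R(h)$ and with $h\in W_\sigma$. Hence $R(h)\subseteq T_\sigma\subseteq E$.

The last argument applies in particular to $h\in H_\sigma$. Let $s$ be the round in which the record was written, and let $g_s$ be the function $g$ of that round. Then $h\in H_\sigma$ in round $s$. Since **Lower** was not performed, $g_s(A)\ge\sigma$ for all $A\ni h$. For $h\in A\subseteq T_\sigma$, the strong map property gives
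$$g(T_\sigma)-g(A)\le g_s(T_\sigma)-g_s(A)\le a_\sigma-\sigma.$$
This proves (5.e). □

**Theorem 6** *In every round $t$,* **Online-SFM** *returns a minimizer of $f_t$. In a quiet round it returns $X_t^{\max}$.*

PROOF: By (5.a) we may assume that the round is quiet. The set $X_t^{\max}\setminus X=\{v\in E:r_t(v)=0\}$ is closed by (5.b), and its $g$-value is at most 0. It is thus enough to show that $g$ is positive on nonempty closed sets.

Suppose not. Among the nonempty closed sets $S$ with $g(S)\le0$, choose one for which $\alpha=\max_{v\in S}m(v)$ is least. By T1, $\alpha>0$. We will find a number $\beta>0$ and a closed set $B$ such that, with $C=L(\beta/K)$,
$$\beta/2\le\alpha\le K^3\beta,\qquad C\cup(S\cap H)\subseteq B\subseteq C\cup S,\qquad g(B)\ge\beta/2.\tag{5}$$

*Case 1: $\sigma(h)\le\alpha/K^3$ for all $h\in S\cap H$.* Take $\beta=\alpha$ and $B=C\cup R(u)$, where $u\in S$ has $m(u)=\alpha$. By (5.c), $S\cap H\subseteq C$. By T2, $g(B)\ge\alpha$. So (5) holds.

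*Case 2: otherwise.* Let $h\in S\cap H$ have the largest threshold $\sigma$, so that $\sigma>\alpha/K^3$. Take $\beta=\sigma$ and $B=C\cup R(S\cap H)$. By T4 and (4) with $A=R(h)$, we have $\alpha\ge m(h)\ge\sigma/2$. By (5.d) and the closedness of $C$, we have $B\cup T_\sigma=C\cup T_\sigma$. Also $h\in B\cap T_\sigma$. Submodularity, T4 and (4) now give
$$g(B)\ge g(C\cup T_\sigma)-\big(g(T_\sigma)-g(B\cap T_\sigma)\big)\ge(a_\sigma-\sigma/2)-(a_\sigma-\sigma)=\sigma/2.$$
So (5) holds again.

Next we pass from $C\cup S$ down to $B$ by removing classes. Let $N$ be closed with $B\subsetneq N\subseteq C\cup S$, and choose $w\in N\setminus B$ with $R(w)$ inclusionwise maximal. As $B$ is closed, the elements $u\in N$ with $w\in R(u)$ are exactly those of $[w]$. Hence $N\setminus[w]$ is closed and contains $B$.

By (5), $w$ is unwatched and $\beta/K<m(w)\le\alpha$. Every $u\in N$ satisfies $m(u)\le\alpha\le K^3\beta<K^4m(w)$, so $N\setminus[w]\subseteq U_w$. Since $U_w$ is disjoint from $[w]$, submodularity and T3 give
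$$g(N)-g(N\setminus[w])\ge g(U_w\cup[w])-g(U_w)\ge-\alpha/K^4\ge-\beta/K.$$
After at most $n$ removals we reach $B$. Therefore
$$g(C\cup S)\ge\beta/2-n\beta/K.\tag{6}$$

Finally, $\beta/K<\alpha$, so the choice of $S$ makes $g$ nonnegative on the closed subsets of $C$. Building $C$ from the sets $R(v)$, $v\in C$, one at a time, we obtain $g(C)\le\sum_{v\in C}m(v)\le n\beta/K$ from submodularity. Together with (6), this yields
$$g(S)\ge g(C\cup S)+g(C\cap S)-g(C)\ge\beta/2-2n\beta/K=\beta/4>0,$$
a contradiction. □

The values $r_t(w)$ may fall through arbitrarily many orders of magnitude. The next lemma shows that T3 can start a watch of $w$ at only few of them. Its proof is in Appendix A.

**Lemma 7** *For each element, at most $9n$ watches expire.*

**Theorem 8** *Let $f_1\to\cdots\to f_k$ be real-valued submodular functions on $n$ elements, given online.* **Online-SFM** *minimizes each of them with at most $4n+1$ evaluations, $\mathrm O(n^2)$ other operations and at most three calls. Only $\mathrm O(n^2\log n)$ rounds make any call.*

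PROOF: Correctness is Theorem 6. The bounds for one round follow from §3.2 and the description of the algorithm, with $\Sigma$ stored in a balanced search tree. The size of $\Sigma$ is at most the number of placements, which we bound below. It remains to count the active rounds.

**Absorb** enlarges $X$, so it occurs at most $n$ times. An element leaves $R(u)$ only by entering $X$, so each $R(u)$ gains elements at most $n-1$ times. **Link** enlarges $R(w)$, and hence occurs fewer than $n^2$ times.

A watch of $h$ ends by **Absorb**, by growth of $R(h)$, or by expiry. By Lemma 7, $h$ has at most $11n$ watches, including an unfinished one. During a watch the threshold starts below $4K\tau(h)$ and at least halves with each further placement. The watch ends once the threshold is at most $\tau(h)/K^2$. Each watch thus has $\mathrm O(\log n)$ placements, and their total number is
$$P=\mathrm O(n^2\log n).$$
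In **Lower** the set $Y$ is nonempty, because $g\ge0$. So **Watch** and **Lower** together occur at most $P$ times.

Consider a **Record** step at a threshold that has no record. We charge it to the latest placement at that threshold. No placement is charged twice, so there are at most $P$ such steps.

For the other **Record** steps we use the potentials
$$\Phi_\sigma=r_t(W_\sigma)/\sigma\qquad(\sigma\in\Sigma).$$
Each is nonnegative, starts at 0, and does not increase when $t$ advances. By Lemma 2, **Place**$(Y,\sigma')$ raises $\Phi_{\sigma'}$ by at most $r_t(Y)/\sigma'$. In **Watch** we have $r_t(w)=\tau(w)<\sigma'$. In **Lower** we have
$$r_t(Y)\le g(Z)<\sigma|Y|<4\sigma'|Y|.\tag{7}$$
Hence all the potentials together rise by at most $4P$.

Suppose that round $t$ overwrites a record of $\sigma$ written in round $s$. No placement at $\sigma$ occurred in between, so $W_\sigma$ is unchanged. By (3) and (5.b), the old record has $a_\sigma=r_s(W_\sigma)$. Since T4 failed at $\sigma$, some superset of $W_\sigma\cap E$ has $g$-value less than $a_\sigma-\sigma/2$. By (3), $\Phi_\sigma$ has fallen by more than $1/2$ between rounds $s$ and $t$. For fixed $\sigma$ these periods do not overlap, so there are at most $8P$ overwrites.

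In all, at most $n+n^2+10P$ rounds are active. □

**Corollary 9** *Put $q=\min\{k,n^2\log n\}$. In exact real arithmetic, online parametric SFM can be solved with high probability in time*
$$\mathrm O\big(q(n^2\log n\cdot\mathrm{EO}+n^3\log^{\mathrm O(1)}n)+k(n\,\mathrm{EO}+n^2)\big).$$
*It can be solved deterministically with $n^{\omega+1}$ in place of $n^3$.*

PROOF: Combine Theorems 4 and 8, padding each call to $n$ elements. The number of calls is polynomial in $n$. In the randomized case, repeating each call a constant number of times and keeping the best set makes all of them correct with high probability. □

The minimizers of a submodular function form a distributive lattice, which a digraph can represent [5]. In a strong map sequence, one digraph serves for all the functions.

**Corollary 10** *The sets $X_t^{\min}$ and $X_t^{\max}$ and a digraph representation of all minimizers of $f_t$ can be computed online for $t=1,\dots,k$. In total this takes $\mathrm O(n^2\log n)$ calls, $(4n+1)k+\mathrm O(n^3\log n)$ evaluations and $\mathrm O(kn^2+n^4\log n)$ other operations. With the randomized routine of Theorem 4, the running time is (1).*

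PROOF: Present each $f_t$ to **Online-SFM** repeatedly until a quiet round occurs. Repetitions preserve the strong map property, so there are $\mathrm O(n^2\log n)$ active rounds in total. The quiet round gives $X_t^{\max}$.

Put $F_t=X_t^{\max}\setminus X_t^{\min}$. For distinct $u,v\in F_t$, draw an arc $(u,v)$ if no minimizer of $f_t$ contains $u$ and avoids $v$. The minimizers of $f_t$ are exactly the sets $X_t^{\min}\cup Y$ with $Y\subseteq F_t$ and no arc from $Y$ to $F_t\setminus Y$. Indeed, every minimizer has this form. Conversely, such a set is the union of $X_t^{\min}$ and the least minimizers containing the individual elements of $Y$.

The presence of $(u,v)$ does not depend on $t$. To see this, let $s<t$ and $u,v\in F_s\cap F_t$. By Lemma 1, the map $A\mapsto A\cup X_t^{\min}$ sends minimizers of $f_s$ to minimizers of $f_t$, and $B\mapsto B\cap X_s^{\max}$ does the reverse. Neither map changes the membership of $u$ or $v$. So each ordered pair needs only one call during the whole run.

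It remains to find $X_t^{\min}$. If $t=1$ or $X_t^{\max}\ne X_{t-1}^{\max}$, use $n$ calls, each forbidding one element. This happens at most $n+1$ times.

Otherwise $F_t\subseteq F_{t-1}$. For $v\in F_{t-1}$, let $N_v$ be the largest minimizer of $f_{t-1}$ that avoids $v$. It is obtained from $X_{t-1}^{\max}$ by deleting $v$ and its in-neighbors in $F_{t-1}$. If $N_v$ minimizes $f_t$, then $v\notin X_t^{\min}$. Conversely, suppose $v\notin X_t^{\min}$. By Lemma 1, $X_t^{\min}=X_t^{\min}\cap X_{t-1}^{\max}$ minimizes $f_{t-1}$, so it lies in $N_v$. Then $N_v=N_v\cup X_t^{\min}$ minimizes $f_t$.

Thus one evaluation for each $v\in F_{t-1}$ determines $X_t^{\min}$. Together with the quiet round, this takes at most $4|E|+1+|X|\le4n+1$ evaluations. □

### 3.4 Other orders of arrival

If the input satisfies $f_k\to\cdots\to f_1$, we apply the results above to the functions $S\mapsto f_t(V\setminus S)$ and complement the answers. All bounds are unchanged. This is the order treated first in [14].

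At the price of a factor $n$ in the number of calls, the order can be arbitrary.

**Corollary 11** *Suppose that $k$ submodular functions arrive online and that any two of them are comparable under $\to$. All minimizers of each can be represented using $\mathrm O(n^3\log n)$ calls and $\mathrm O(kn+n^4\log n)$ evaluations in total.*

PROOF: Give $f$ the key $f(\varnothing)-f(V)$. If $f\to f'$, then $f-f'$ is monotone, and it is constant when the keys agree. Hence $f\to f'$ holds exactly when the key of $f$ is at most that of $f'$.

Call the pair consisting of the smallest and the largest minimizer the *type* of $f$. By Lemma 1, the type is monotone in the key, there are at most $2n+1$ types, and functions of one type have the same minimizers. For each type seen so far, keep the interval spanned by its keys. Keep also two runs of the algorithm of Corollary 10, one for increasing keys and one for decreasing keys. The first function is handled by a separate run.

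If the key of a new function $f$ lies in a stored interval, its minimizers are known. Otherwise the key has one or two neighboring intervals. Suppose it has two, of types $(A,B)$ below and $(A',B')$ above.

- If $B\ne B'$, the lower type would force $f(B)<f(B')$, and the upper type would force $f(B')\le f(B)$.
- If $A\ne A'$, the lower type would force $f(A)\le f(A')$, and the upper type would force $f(A')<f(A)$.

So two evaluations exclude one neighbor. Pass $f$ to the appropriate run of the remaining neighbor. If the run reports that neighbor's type, extend its interval. If not, monotonicity shows that $f$ has a new type. In that case create its interval and its two runs, and restart the run just used.

Every run receives a monotone sequence, and $\mathrm O(n)$ runs are started. Corollary 10 gives the bounds. □

## 4 Optimality and the integer case

### 4.1 A lower bound

The coefficient of $k$ in Theorem 8 is best possible up to a factor of about 4, even for modular functions.

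**Proposition 12** *Consider an online algorithm, deterministic or randomized, that returns correct minimizers on every strong map sequence. On the sequence $f_t(S)=3^{-t}|S|$, it evaluates every $f_t$ at least $n$ times.*

PROOF: The answer for $f_t$ must be $\varnothing$. Suppose it is given after fewer than $n$ evaluations of $f_t$. Then some nonzero $d\in\mathbb R^V$ sums to zero on every queried set. Scale $d$ so that $\|d\|_\infty=1$ and $d(v)=-1$ for some $v$. The function
$$f'(S)=3^{-t}\sum_{u\in S}(1+2d(u))$$
agrees with $f_t$ on the queried sets. Its marginal values are at most $3^{1-t}$, so $f_1,\dots,f_{t-1},f'$ is a strong map sequence. The same execution returns $\varnothing$ for $f'$, although $f'(\{v\})<0$. □

### 4.2 Bounded integer values

The sequence in Proposition 12 uses a new scale in each round. When there are few scales, thresholds and records alone suffice.

**Theorem 13** *Suppose that $f_1\to\cdots\to f_k$ are integer-valued and $|f_t|\le M$ for a known $M\ge1$. They can be minimized online with $\mathrm O(\log(nM))$ evaluations per function and $\mathrm O(n\log(nM))$ calls in total.*

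PROOF: Keep $R(u)=\{u\}$ throughout, watch all of $E$, and use powers of two as thresholds. Initially place $V$ at the power of two $\sigma_0\in[2M,4M)$. The test asks only that each $\sigma$ with $H_\sigma\ne\varnothing$ have a record with $g(T_\sigma)\ge a_\sigma-\sigma/2$.

If the test fails at $\sigma$, minimize $g$ and absorb the minimizer if its value is negative. Otherwise compute $Z$ and $Y$ as in line 4, and act as follows.

- If $g(Z)\ge\sigma|Y|$, perform **Record**.
- If $0=g(Z)<\sigma|Y|$, absorb $Z$.
- If $0<g(Z)<\sigma|Y|$, perform **Place**$(Y,\sigma/2)$.

Here, absorbing a set moves it into $X$ and erases all records. The remaining elements keep their thresholds, and no watch expires. Assertions (5.a) and (4) hold by the same arguments as before.

Suppose the test succeeds and $\varnothing\ne S\subseteq E$. Let $\sigma$ be the largest threshold of an element of $S$. Every element of $S$ was placed at $\sigma$ before the present record was written, so $S\subseteq T_\sigma$. By (4), $g(S)\ge\sigma/2>0$. The algorithm is therefore correct.

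A placement at $\sigma/2$ requires $1\le g(Z)<n\sigma$. So all thresholds exceed $1/(2n)$, and their number is $\ell=\mathrm O(\log(nM))$. The test takes at most $\ell+1$ evaluations. There are at most $n$ absorptions and $n\ell$ placements, and hence at most $2n\ell$ **Record** steps at thresholds without a record. Since $r_1(V)\le2M\le\sigma_0$ and (7) still holds, the potentials in the proof of Theorem 8 bound the overwrites by $8n\ell$. □

With Theorem 4 as the routine, this gives $\mathrm O((n^3\log n+k)\log(nM))$ evaluations in all.

## Appendix A. The number of expired watches

PROOF OF LEMMA 7: Fix an element $w$. Suppose a watch of $w$ with value $\tau$ expires in round $t$, after a placement at $\sigma'\le\tau/K^2$. By (7),
$$r_t(w)<4n\sigma'<\tau/K.$$
By (5.c) and Lemma 2, every later watch of $w$ has value less than $\tau/K$.

Select every ninth expired watch of $w$, beginning with the first. Let the selected watches begin in rounds $t_1<\dots<t_p$ and have values $\theta_1,\dots,\theta_p$. Then $0<\theta_{i+1}\le\theta_i/K^9$. It suffices to prove $p\le n$, and we may assume $p\ge1$.

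Let $A_i=[w]$ and $D_i=X\cup U_w$, both taken in round $t_i$. In that round $X$ minimizes $f_{t_i}$, conditions T1 and T2 hold, and T3 fails at $w$. Thus
$$f_{t_i}(D_i\cup A_i)-f_{t_i}(D_i)<-\theta_i/K^4.\tag{8}$$

Put $t=t_p$ and $X^*=X_t^{\max}$. Each $v\in A_i$ spans $w$ and is spanned by it, so $r_t(v)=r_t(w)=\theta_p>0$. Hence $A_i$ is disjoint from $X^*$, and none of its elements has been absorbed by round $t$. Relations between unabsorbed elements are never removed, so $A_i\subseteq A_j$ for $j\ge i$. Since $A_j\cap D_j=\varnothing$, we obtain
$$A_i\cap(X^*\cup D_i\cup\dots\cup D_p)=\varnothing.\tag{9}$$

Define $e(S)=f_t(S\cup X^*)-f_t(X^*)$ for $S\subseteq V$. This function is nonnegative and submodular, and so it is subadditive. Taking $B=X^*$ in (2) gives
$$e(A)\le f_s(A)-\min f_s\qquad(s\le t,\ \ A\subseteq V).$$
In round $t_j$ the set $U_w$ is closed. So $D_j$ is the union of the set $X$ of that round, for which $e(X)=0$, and at most $n$ sets $X\cup R(u)$ with $m(u)\le K^4\theta_j$. It follows that $e(D_j)\le nK^4\theta_j$.

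Let $Q_i=\bigcup_{j>i}D_j$ for $0\le i\le p$. For $1\le i\le p$ we get
$$e(Q_i)\le nK^4\sum_{j>i}\theta_j\le2n\theta_i/K^5<\theta_i/K^4.\tag{10}$$

Suppose that $D_i\subseteq Q_i$ for some $i$. Apply (2) with $s=t_i$, $A=D_i\cup A_i$ and $B=Q_i\cup X^*$. By (9), $A\cap B=D_i$. Then (8) and (10) give
$$e(Q_i\cup A_i)<e(Q_i)-\theta_i/K^4<0,$$
which is impossible. Therefore $D_i\not\subseteq Q_i$ for every $i$, and
$$V\supseteq Q_0\supsetneq Q_1\supsetneq\cdots\supsetneq Q_p=\varnothing.$$
This chain shows that $p\le n$. □
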